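# S-Procedure Relaxation: a Short Proof of Exactness for Chebyshev Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal recovery looks for the estimate of an unknown element that is best in the worst case, given a model and some observations. For fixed data, this estimate is a Chebyshev center. Foucart and Liao showed that a semidefinite program of Beck and Eldar produces this center in a real Hilbert space when the model and the observations are described by orthogonal projectors. Their proof combines semidefinite duality with an earlier determination of the center through an implicit eigenvalue equation. We give a self-contained proof that needs neither. Completing a square yields an enclosing ball, and a connectedness argument finds two antipodal points of this ball in the set to be enclosed. We also identify a one-dimensional exception, in which the original statement is false.

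## 1 Background on Optimal Recovery

In optimal recovery [1], an unknown object is estimated from prior knowledge and from observations, with no statistical assumption on either. Here the object is an element $f$ of a finite-dimensional real Hilbert space $H$. Given $\varepsilon,\eta>0$ and linear maps $P:H\to H$ and $\Lambda:H\to\mathbb R^m$, $m\ge1$, we have:

- *a priori* information, namely that $f$ lies in the model set
$$\mathcal K=\{f\in H:\|Pf\|\le\varepsilon\};$$
- *a posteriori* information, namely the data $y=\Lambda f+e$, where the error $e$ lies in the uncertainty set
$$\mathcal E=\{e\in\mathbb R^m:\|e\|\le\eta\}.$$

The norm on $\mathbb R^m$ is the Euclidean one. The elements compatible with this information form the set
$$\mathcal K_{y,\mathcal E}=\{f\in H:\|Pf\|\le\varepsilon\ \text{ and }\ \|y-\Lambda f\|\le\eta\}.$$
A locally optimal estimate minimizes the worst-case error $\sup\{\|f-g\|:f\in\mathcal K_{y,\mathcal E}\}$ over $g\in H$. Such a minimizer is a *Chebyshev center* of $\mathcal K_{y,\mathcal E}$, and the minimal error is the *Chebyshev radius*.

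## 2 Our Contribution: Exactness from Connectedness

We give a new proof of the following result of Foucart and Liao [2, Theorem 1].

**Theorem 1.** *Assume that $P$ is an orthogonal projection, that $\Lambda\Lambda^*=\mathrm{Id}_m$, and that $\ker(P)\cap\ker(\Lambda)=\{0\}$. Let $y\in\mathbb R^m$ be such that $\mathcal K_{y,\mathcal E}\neq\emptyset$, and exclude the exceptional case*
$$\dim(H)=1,\qquad P=\mathrm{Id}_H,\qquad|\varepsilon-\eta|<\|y\|<\varepsilon+\eta.\tag{1}$$
*Then the squared Chebyshev radius of $\mathcal K_{y,\mathcal E}$ is the optimal value of the semidefinite program*
$$
\begin{aligned}
\underset{c,d\ge0,\ t\in\mathbb R}{\mathrm{minimize}}\quad&c\varepsilon^2+d\eta^2-d\|y\|^2+t\\
\text{s.to}\quad&cP+d\Lambda^*\Lambda\succeq\mathrm{Id}_H
\quad\text{and}\quad
\begin{bmatrix}cP+d\Lambda^*\Lambda&d\Lambda^*y\\ d\,y^*\Lambda&t\end{bmatrix}\succeq0.
\end{aligned}\tag{2}
$$
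*This program has minimizers. For any minimizer $(\tilde c,\tilde d,\tilde t)$, the unique Chebyshev center is*
$$f_{\tilde c,\tilde d}=\underset{f\in H}{\mathrm{argmin}}\ \ \tilde c\,\|Pf\|^2+\tilde d\,\|y-\Lambda f\|^2.\tag{3}$$

This statement corrects two misprints in [2], where the radius of $\mathcal E$ appears as $\varepsilon$ and the Chebyshev radius is not squared. Nonemptiness is implicit there. The case (1) is not excluded in [2], but Section 5 shows that the conclusion fails throughout this case. Theorem 1 thus covers every instance in which the original assertion is true.

The program (2) is due to Beck and Eldar [3]. They proved its exactness over $\mathbb C$ by means of the S-procedure with two constraints, which need not be exact over $\mathbb R$. The proof of the real case in [2] has two stages. The first is imported from [4], where the center is determined by solving an implicit equation for a regularization parameter and verifying four sufficient conditions. The second turns this solution into a feasible matrix for the dual of (2) and checks complementary slackness. Later, Foucart and Hengartner [5, Theorem 5] characterized exactness for general intersections of two hyperellipsoids by an orthogonality condition, which they also present as a simpler route to previously known Chebyshev centers.

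Our proof uses no exactness criterion, dual program, or optimality condition for (2). It also uses no S-lemma and no prior knowledge of the center. If $\gamma$ denotes the optimal value of (2), we show directly that $\mathcal K_{y,\mathcal E}$ lies in a ball of radius $\sqrt\gamma$ (Section 3) and contains two points at distance $2\sqrt\gamma$ (Section 4).

Several ingredients have earlier sources. The segment of regularizers is found in [4, Proposition 3], and the use of two symmetric points along a lowest eigenvector comes from [4, Lemma 5 and Theorem 8]. The connectedness argument adapts the proof of Yuan's lemma on pairs of quadratic forms [6], see also [7]. Our observation is that this argument survives the presence of linear terms when it is run along the segment of regularizers, and that it then replaces both stages above. None of these results is invoked below.

## 3 Upper Estimate of the Chebyshev Radius via Completion of a Square

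This section is valid in the case (1) as well. For $\tau\in[0,1]$, set
$$q_0(f)=\|Pf\|^2-\varepsilon^2,\qquad q_1(f)=\|y-\Lambda f\|^2-\eta^2,\qquad q_\tau=(1-\tau)q_0+\tau q_1,$$
so that $\mathcal K_{y,\mathcal E}=\{q_0\le0\}\cap\{q_1\le0\}$. Let $\lambda_\tau$ be the smallest eigenvalue of
$$A_\tau=(1-\tau)P+\tau\Lambda^*\Lambda.$$
Since $P$ and $\Lambda^*\Lambda$ are orthogonal projections, we have $0\preceq A_\tau\preceq\mathrm{Id}_H$. The function $\tau\mapsto\lambda_\tau$ is continuous, and it is positive on $(0,1)$ because $\ker(P)\cap\ker(\Lambda)=\{0\}$.

Decompose the data as $y=\Lambda v+w$ with $v\in\ker(P)$ and $w\perp\Lambda(\ker(P))$. The vector $u=\Lambda^*w$ is orthogonal to $\ker(P)$ and satisfies $\Lambda u=w$. Therefore
$$Pu=u\qquad\text{and}\qquad\Lambda^*\Lambda u=u.\tag{4}$$
Put $\delta=\|u\|=\|w\|$ and $f_\tau=v+\tau u$. Then $Pf_\tau=\tau u$ and $y-\Lambda f_\tau=(1-\tau)w$, so that, for all $h\in H$,
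$$
\begin{aligned}
q_0(f_\tau+h)&=\|Ph\|^2+2\tau\langle u,h\rangle+\tau^2\delta^2-\varepsilon^2,\\
q_1(f_\tau+h)&=\|\Lambda h\|^2-2(1-\tau)\langle u,h\rangle+(1-\tau)^2\delta^2-\eta^2.
\end{aligned}\tag{5}
$$
The linear terms cancel in $q_\tau$, which leaves
$$q_\tau(f_\tau+h)=\langle A_\tau h,h\rangle-\psi_\tau,\qquad\text{where}\quad\psi_\tau=(1-\tau)\varepsilon^2+\tau\eta^2-\tau(1-\tau)\delta^2.\tag{6}$$

**Proposition 2.** *The program (2) attains its optimal value $\gamma$, which is nonnegative and satisfies*
$$\gamma\lambda_\tau\le\psi_\tau\qquad\text{for all }\tau\in[0,1].\tag{7}$$
*For any minimizer $(\tilde c,\tilde d,\tilde t)$, the ball with center $f_{\tilde c,\tilde d}$ and radius $\sqrt\gamma$ contains $\mathcal K_{y,\mathcal E}$.*

*Proof.* Since $q_\tau\le0$ on $\mathcal K_{y,\mathcal E}$, identity (6) gives
$$\lambda_\tau\|f-f_\tau\|^2\le\psi_\tau\qquad\text{for all }f\in\mathcal K_{y,\mathcal E}.\tag{8}$$
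This set is nonempty, so $\psi_\tau\ge0$.

Write $(c,d)=s(1-\tau,\tau)$ with $s\ge0$ and $\tau\in[0,1]$, and let $\mathsf{Obj}$ denote the objective function of (2). The block matrix in (2) has a positive semidefinite upper-left block. It is therefore positive semidefinite exactly when its quadratic form is nonnegative at every vector $(f,-1)$, $f\in H$. At such a vector, the form equals
$$c\|Pf\|^2+d\|\Lambda f\|^2-2d\langle y,\Lambda f\rangle+t=s\,q_\tau(f)+\mathsf{Obj}.$$
By (6), the minimum of $q_\tau$ is $-\psi_\tau$. The two constraints of (2) thus read
$$s\lambda_\tau\ge1\qquad\text{and}\qquad\mathsf{Obj}\ge s\psi_\tau.\tag{9}$$
Minimizing over $t$ and then over $s$, we obtain
$$\gamma=\inf\{\psi_\tau/\lambda_\tau:\ \tau\in[0,1],\ \lambda_\tau>0\}.$$
As $\psi_\tau\ge0$, this yields $\gamma\ge0$ and (7). The infimum is attained: the ratio is continuous, and it tends to $+\infty$ at any endpoint where $\lambda_\tau$ vanishes, because $\psi_0=\varepsilon^2>0$ and $\psi_1=\eta^2>0$.

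Finally, let $s$ and $\tau$ correspond to a minimizer of (2). The function minimized in (3) is $s\,q_\tau$ plus a constant. Since $sA_\tau\succeq\mathrm{Id}_H$, identity (6) shows that its unique minimizer is $f_{\tilde c,\tilde d}=f_\tau$. By (8) and (9), every $f\in\mathcal K_{y,\mathcal E}$ satisfies
$$\|f-f_\tau\|^2\le s\lambda_\tau\|f-f_\tau\|^2\le s\psi_\tau\le\gamma.\qquad\square$$

## 4 Exactness of the Estimate: Proof of Theorem 1

It is enough to find $p,h\in H$ such that
$$p\pm h\in\mathcal K_{y,\mathcal E}\qquad\text{and}\qquad\|h\|^2=\gamma.\tag{10}$$
Indeed, the parallelogram identity then gives, for every $g\in H$,
$$\sup_{f\in\mathcal K_{y,\mathcal E}}\|f-g\|^2\ \ge\ \frac{\|p+h-g\|^2+\|p-h-g\|^2}{2}\ =\ \gamma+\|p-g\|^2.$$
Hence every enclosing ball has radius at least $\sqrt\gamma$, with equality only if it is centered at $p$. The ball of Proposition 2 is then the unique smallest one, as Theorem 1 asserts.

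Suppose first that $u^\perp\ne\{0\}$, which is automatic when $\dim(H)\ge2$. For $\tau\in[0,1]$, consider the sphere
$$S_\tau=\{h\in u^\perp:\ A_\tau h=\lambda_\tau h,\ \|h\|^2=\gamma\}$$
and its two closed subsets
$$S_\tau^i=\{h\in S_\tau:\ q_i(f_\tau+h)\le0\},\qquad i=0,1.$$
Both subsets are invariant under $h\mapsto-h$, because the linear terms in (5) vanish on $u^\perp$. Any $h\in S_\tau^0\cap S_\tau^1$ therefore satisfies (10) with $p=f_\tau$. We obtain such a vector by establishing three facts:

- (i) $S_\tau\ne\emptyset$ for every $\tau$;
- (ii) $S_\tau=S_\tau^0\cup S_\tau^1$ for every $\tau$, while $S_0^0=S_0$ and $S_1^1=S_1$;
- (iii) $S_\tau^0\cap S_\tau^1\ne\emptyset$ for some $\tau$.

*Justification of (i).* By (4), we have $A_\tau u=u$. If $\lambda_\tau<1$, then every eigenvector for $\lambda_\tau$ is orthogonal to $u$. If $\lambda_\tau=1$, then $A_\tau=\mathrm{Id}_H$, and every nonzero vector of $u^\perp$ is an eigenvector. In both cases, rescaling gives an element of $S_\tau$.

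*Justification of (ii).* For $h\in S_\tau$, relations (6) and (7) give
$$(1-\tau)\,q_0(f_\tau+h)+\tau\,q_1(f_\tau+h)=\gamma\lambda_\tau-\psi_\tau\le0.$$
So at least one of $q_0(f_\tau+h)$ and $q_1(f_\tau+h)$ is nonpositive. The first one is nonpositive when $\tau=0$, and the second one when $\tau=1$.

*Justification of (iii).* For $i=0,1$, the set $\{(\tau,h):\tau\in[0,1],\ h\in S_\tau^i\}$ is bounded. It is also closed, since $A_\tau$, $\lambda_\tau$, and $f_\tau$ depend continuously on $\tau$. Its projection
$$T_i=\{\tau\in[0,1]:S_\tau^i\ne\emptyset\}$$
is therefore compact. By (i) and (ii), we have $T_0\cup T_1=[0,1]$, $0\in T_0$, and $1\in T_1$. Since $[0,1]$ is connected, there exists $\tau\in T_0\cap T_1$.

For this $\tau$, the nonempty closed symmetric sets $S_\tau^0$ and $S_\tau^1$ cover $S_\tau$. If $S_\tau$ has the form $\{h,-h\}$, possibly with $h=0$, then both sets equal $S_\tau$ by symmetry. Otherwise, $S_\tau$ is a sphere in a space of dimension at least two. It is then connected, so the two sets meet. This proves (iii), and hence (10).

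It remains to treat the case $u^\perp=\{0\}$. Here $\dim(H)=1$ and $u\ne0$, so $P=\mathrm{Id}_H$ by (4). Identifying $H$ with $\mathbb R$ through $\Lambda$, we have
$$\mathcal K_{y,\mathcal E}=[-\varepsilon,\varepsilon]\cap[y-\eta,y+\eta],\qquad\delta=|y|,\qquad f_\tau=\tau y,\qquad\gamma=\min_{\tau\in[0,1]}\psi_\tau.\tag{11}$$
Since the intersection is nonempty and (1) is excluded, there are two possibilities. If $\delta\le|\varepsilon-\eta|$, the intervals are nested, and their intersection has squared half-length $\min\{\psi_0,\psi_1\}\ge\gamma$. If $\delta=\varepsilon+\eta$, then $\psi_\tau=((1-\tau)\varepsilon-\tau\eta)^2$, so $\gamma=0$. In both situations (10) holds, and Theorem 1 is proved. $\square$

## 5 Some Limits of the Result

1. *Can the exceptional case be included?*

   No. Under (1), the description (11) applies. At one endpoint of $\mathcal K_{y,\mathcal E}$ we have $q_0<0=q_1$, and at the other we have $q_1<0=q_0$. Each $q_\tau$ is thus negative at one endpoint at least. Hence $\mathcal K_{y,\mathcal E}$ is a proper closed subinterval of $\{q_\tau\le0\}$, whose half-length is $\sqrt{\psi_\tau}$. Taking $\tau$ to minimize $\psi_\tau$ shows that the squared Chebyshev radius is strictly less than $\gamma$.

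   The center can be wrong, too. For $\varepsilon=2$, $\eta=1$, and $y=2$, the set $\mathcal K_{y,\mathcal E}=[1,2]$ has center $3/2$ and squared radius $1/4$. On the other hand, $\psi_\tau=4-7\tau+4\tau^2$ is minimized at $\tau=7/8$, so that (2) and (3) return $\gamma=15/16$ and $f_{\tilde c,\tilde d}=7/4$.

2. *What happens for inconsistent data or vanishing parameters?*

   Suppose that $\mathcal K_{y,\mathcal E}=\emptyset$, and take $\tau=\varepsilon/(\varepsilon+\eta)$. Then $f_\tau$ violates one of the two constraints, which by (5) means that $\delta>\varepsilon+\eta$. It follows that $\psi_\tau=\varepsilon\eta\,(1-\delta^2/(\varepsilon+\eta)^2)<0$. Letting $s\to\infty$ in (9) shows that (2) is unbounded below.

   In Sections 3 and 4, the positivity of $\varepsilon$ and $\eta$ served only to ensure that (2) has a minimizer. If one of them vanishes, the formula for the radius remains valid, and so does the formula for the center whenever a minimizer exists.

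3. *Does exactness extend to other quantities of interest?*

   For a linear map $Q$, the third open question of [2] suggests $Q(f_{\tilde c,\tilde d})$ as the Chebyshev center of $Q(\mathcal K_{y,\mathcal E})$, with $Q^*Q$ replacing $\mathrm{Id}_H$ in (2). The example above shows that this can fail over $\mathbb R$. Take $H=\mathbb R^2$, $P=\Lambda=\mathrm{Id}$, $\varepsilon=2$, $\eta=1$, and $y=(2,0)$, and let $Q$ be the first coordinate. The first constraint is still $c+d\ge1$ and $\psi_\tau$ is unchanged, so the candidate is $7/4$. However, $Q(\mathcal K_{y,\mathcal E})=[1,2]$ has center $3/2$.
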